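# Potential Boosters, More Simply

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a potential function of the margins can turn a weak learner into a strong one. Duffy and Helmbold gave conditions on the potential under which it does so, with an explicit margin and error bound. This paper gives a short, complete proof of their theorem. One inequality replaces their two-phase analysis of the descent, and a direct count replaces their appeal to margin theory. The proof quotes only Sauer's lemma and Hoeffding's inequality, and its error bound is the square of the original one. We apply the argument to AdaBoost and LogitBoost, and also prove the companion theorem on potentials that fail to boost.

## 1 Introduction

Schapire [1] proved that a weak PAC learner can always be converted into a strong one. AdaBoost [2] performs the conversion by descending an exponential potential, and other potentials give other algorithms, among them LogitBoost [3] and DOOM II [4].

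Duffy and Helmbold [5] asked which of these algorithms still boost. Their main positive result, Theorem 4 of [5], says that a potential with a nearly exponential tail gives every example a fixed positive normalized margin in polynomial time, and so has small generalization error. Their analysis has three parts. A second-order estimate bounds the time until all margins reach the tail. An AdaBoost-style calculation takes over from there. Finally, the margin theorem of Schapire *et al.* [6] bounds the error. The first two proofs are only outlined in [5].

Later work has revisited both the descent and the error bound. Telgarsky's margin bounds for the logistic potential [7] also wait until the potential is nearly exponential. His analysis in [8] needs no such wait, but it treats Lipschitz potentials with early stopping and gives no minimum margin. Koltchinskii and Panchenko [9] derive margin theorems from concentration, symmetrization and contraction inequalities. The most direct treatment we know of the case needed here is Høgsgaard's [10]. He reduces it to counting the members of a set system, and bounds that system's VC dimension with a Rademacher estimate whose usual proof is by chaining.

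We make two simplifications.

First, the two phases merge. If $\Phi$ is the total potential, then $\Phi+\ln\Phi$ falls by a fixed amount in each iteration (Theorem 2). This holds under a weakening of the tail condition of [5] that the LogitBoost potential satisfies on the whole real line. The second-order estimate is no longer needed.

Second, the sets in Høgsgaard's reduction can be counted directly, since each is described by a few weak hypotheses and a short list of exceptions (Theorem 3). This removes the second VC dimension, the Rademacher averages and the chaining. The resulting error bound loses a logarithmic factor against [10], but it is still the square of the bound to be proved.

Several ingredients are borrowed. The trial step in Theorem 2 is AdaBoost's. Following a concave function of the total potential is the idea behind the smooth margin [11, 12], and the inequality we use for a logistic step is due to Collins *et al.* [13]. The ghost sample consisting only of errors is Høgsgaard's [10] and also appears in [14]. Thinning a vote by random sampling is Maurey's method, applied to boosting in [6]. Da Cunha *et al.* [15] also combine it with discarding a few points.

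Theorems 1 and 4 below correspond to the theorems with those numbers in [5]. The proof of the main theorem is in Section 5 and does not depend on Section 4.

## 2 Weak and Strong Learning

**Definition 1** *A* strong learner *for a concept class is given $0<\epsilon,\delta<1/2$ and examples drawn from an arbitrary distribution $D$, labeled by a target in the class. In time* poly$(1/\epsilon,1/\delta)$ *it finds, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$. A* weak learner *does this for one fixed pair $\epsilon_0,\delta_0<1/2$. A method has the* PAC boosting property *if it converts every weak learner into a strong one.*

Our notation is as follows.

- The sample is $(x_1,y_1),\dots,(x_m,y_m)$, with $y_i=\pm1$ and $m\ge2$.
- The weak hypotheses $h_t$ are $\pm1$ valued and lie in a class $H$ of VC dimension at most $d$, where $d\geq 1$. A *vote* is a convex combination of members of $H$.
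- Hypothesis $h_t$ has coefficient $\alpha_t$. We write $A_t=\sum_{s\le t}\alpha_s$, and the master hypothesis is the vote $F_t=A_t^{-1}\sum_{s\le t}\alpha_sh_s$.
- Example $i$ has *margin* $u_{i,t}=y_i\sum_{s\le t}\alpha_sh_s(x_i)$ and *normalized margin* $y_iF_t(x_i)$.
- The potential $p$ is positive, differentiable and strictly decreasing. Its *weight function* is $w=-p'$.
- The total potential is $\Phi_t=\sum_ip(u_{i,t})$, and the total weight is $W_t=\sum_iw(u_{i,t})$.

We make the usual measurability assumptions and quote two facts.

**Sauer's lemma** [16]. On $n\ge d$ points, $H$ realizes at most $\sum_{j\le d}\binom nj\le(en/d)^d$ sign patterns.

**Hoeffding's inequality** [17]. An average of $N$ independent $\pm1$ valued variables exceeds its mean by $s>0$ or more with probability at most $e^{-Ns^2/2}$. The same bound holds for the lower tail.

## 3 Leveraging by Descent on a Potential

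We study the algorithms of [5]. In iteration $t+1$, example $i$ receives probability $w(u_{i,t})/W_t$. The weak learner returns any $h_{t+1}$ with *edge* at least $r$.¹ Writing $z_i=y_ih_{t+1}(x_i)$, this means
$$\sum_i w(u_{i,t})\,z_i\ \ge\ rW_t. \tag{1}$$

The *un-normalized* algorithm then chooses $\alpha_{t+1}\in[0,1]$ to minimize $\sum_ip(u_{i,t}+\alpha z_i)$.² Consequently
$$A_t\le t\qquad\text{and}\qquad \Phi_{t+1}\le\Phi_t\le\Phi_0=mp(0).$$
The *normalized* algorithm rescales the coefficients after each iteration so that they sum to one. It appears only in Section 4. Time is counted in iterations.

## 4 Potentials That Fail to Boost

The negative result of [5] treats the weak learner as an adversary, which we allow to observe the run and return any hypothesis satisfying (1). Duffy and Helmbold give the plan, which is to keep a fixed fraction of the sample misclassified, and note that a class of VC dimension 4 suffices. We supply a construction, without claiming that it differs from the one they had in mind.

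**Theorem 1** *Suppose that $w$ is non-increasing on $[0,\infty)$ and that, for some $\beta>0$, we have $w(-2u)\le\beta w(u)$ for all $u>0$. Then both the normalized and the un-normalized algorithm lack the PAC boosting property.*

**Proof:** We may take $\beta\ge1$, so that the inequality also holds at $u=0$. As $p$ is strictly decreasing, $w>0$ on $[0,\infty)$. Put $K=\beta w(0)/w(4)\ge1$.

Take four points $0,1,2,3$ shattered by the concept class. Give point 0 mass $\eta=0.01/K$, and divide the rest equally among the others. With probability tending to one as $m\to\infty$, point 0 occurs at most $0.02m/K$ times in the sample, and each other point between $0.32m$ and $0.34m$ times. Fix such a sample.

Let $A$ be the current sum of coefficients and $v_1,v_2,v_3$ the margins of points $1,2,3$. The adversary always errs on point 0, whose margin is therefore $-A$. When $A>1$ it also errs on one point $j$ with $v_j$ largest. It makes no other errors.

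We claim that all $v_j\ge0$ and $\sum_jv_j\le A+4$ throughout the run. As long as the adversary has erred only on point 0, every $v_j=A\le2$, so the claim holds. The normalized algorithm never leaves this stage. The un-normalized algorithm can leave it only with $\sum_jv_j>3$, and each later step adds the same amount to $A$ and to $\sum_jv_j$. The largest margin thus always exceeds 1, and remains nonnegative when it is lowered. This proves the claim.

The smallest $v_j$ is therefore at most $(A+4)/3\le\max(A/2,4)$. Hence
$$s:=\sum_{j=1}^3w(v_j)\ \ge\ \min\{w(A/2),w(4)\}\ \ge\ \frac{w(A/2)\,w(4)}{w(0)}\ \ge\ \frac{w(-A)}K .$$
The largest $v_j$ has $w(v_j)\le s/3$. So the adversary's weighted error is at most $(0.02+0.34/3)/0.32=5/12$, and (1) holds with $r=1/6$.

Every master hypothesis misclassifies point 0 and has error at least $\eta$. A strong learner must let $m\to\infty$ as $\epsilon\to0$, because it has to see a point of mass $2\epsilon$ to learn its label. Both algorithms therefore fail for small $\epsilon$. ∎

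**Corollary 1** *The DOOM II potential $1-\tanh(\lambda u)$ with fixed $\lambda>0$ and the squared error potential $(1-\tanh u)^2/4$ do not boost.*

**Proof:** For the first, $w$ is even and decreases on $[0,\infty)$, so $\beta=1$ works. For the second, $w(u)=4x/(1+x)^3$ with $x=e^{2u}$. When $x\ge1$ this is decreasing, and $w(-2u)\le4/x^2\le8w(u)$. ∎

## 5 Potentials That Do Boost

Each iteration lowers the total potential by a fixed fraction of the total weight. That weight is at least of order $\Phi$ when $\Phi$ is small, and at least a constant when $\Phi$ is large. The function
$$\psi(x)=x+\ln x$$
registers constant progress in both cases.

**Theorem 2** *Let $0<r<1/2$, $\beta\ge\sqrt3$ and $q>0$, with $l=q\sqrt{1-r^2}<1$. Put $\rho=(1-l)/q$. Suppose that, from iteration $T_1$ on, every margin $u$ satisfies*

*(a) $p(u+v)\le p(u)-w(u)+q\,w(u)\beta^{-v}$ for all $|v|\le1$, and*

*(b) $p(u)\le q\,w(u)\,(1+p(u))$.*

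*Then $\psi(\Phi_T)\le2mp(0)-\rho\,(T-T_1)$ for all $T\ge T_1$.*

**Proof:** Define $a$ by $\beta^a=\sqrt{(1+r)/(1-r)}$. Then $0<a\le1$, and
$$\beta^{-az}=\frac{1-rz}{\sqrt{1-r^2}}\qquad\text{for }z=\pm1 .$$
The algorithm's step does at least as well as the step $a$. So for $t\ge T_1$, (a) and (1) give
$$\Phi_{t+1}\ \le\ \Phi_t-W_t+q\sum_iw(u_{i,t})\frac{1-rz_i}{\sqrt{1-r^2}}\ \le\ \Phi_t-(1-l)W_t .$$
Summing (b), and using $p(u_{i,t})\le\Phi_t$, gives $\Phi_t\le qW_t(1+\Phi_t)$. Since $\psi$ is concave,
$$\psi(\Phi_{t+1})-\psi(\Phi_t)\ \le\ \frac{1+\Phi_t}{\Phi_t}\,(\Phi_{t+1}-\Phi_t)\ \le\ -\rho .$$
Sum over $t$ and use $\psi(\Phi_{T_1})\le2\Phi_{T_1}\le2mp(0)$. ∎

Next we pass from margins on the sample to error on the distribution.

**Theorem 3** *Let $m\ge d$, $0<\theta\le1$ and $0<\delta<1$, and put $L=\ln(2em/d)$. With probability at least $1-\delta$, every vote $F$ with $y_iF(x_i)\ge\theta$ for all $i\le m$ satisfies*
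$$\mathbf P_D[yF(x)\le0]\ \le\ \frac em\left(\frac{11\,dL^2}{\theta^2}+\ln\frac1\delta\right).$$

**Proof:** Put
$$N=\lceil8L/\theta^2\rceil,\qquad k=\lceil(N+1)dL+\ln(1/\delta)\rceil,\qquad \epsilon=ek/m .$$
Since $\epsilon$ is at most the stated bound, it suffices to bound the error by $\epsilon$. We may assume $\epsilon<1$, so that $n=m+k\le2m$.

Given $n$ labeled points, call $E\subseteq\{1,\dots,n\}$ *separable* if some vote $F$ has $y_iF(x_i)\le0$ for $i\in E$ and $y_iF(x_i)\ge\theta$ for $i\notin E$.

*There are few separable sets.* For such $E$ and $F$, draw $g_1,\dots,g_N\in H$ independently, using the coefficients of $F$ as probabilities. Let
$$E'=\Big\{i:\ \frac1N\sum_{j}y_ig_j(x_i)\le\frac\theta2\Big\}.$$
By Hoeffding's inequality, each index lies in the symmetric difference $E\triangle E'$ with probability at most $e^{-N\theta^2/8}\le e^{-L}\le d/n$. So some draw has $|E\triangle E'|\le d$. Thus $E$ is determined by $N$ sign patterns of $H$ and one set of at most $d$ indices. By Sauer's lemma, each of these $N+1$ items has at most $\sum_{j\le d}\binom nj\le e^{dL}$ possibilities. The number of separable sets is therefore at most $e^{(N+1)dL}\le\delta e^k$.

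*A bad vote produces many.* Let $\pi$ be the probability that some vote has $y_iF(x_i)\ge\theta$ on the whole sample and yet $\mathbf P_D[yF(x)\le0]>\epsilon$. Draw $k$ further examples. If such a vote exists, fix one. With conditional probability at least $\epsilon^k$ all the new examples have $yF(x)\le0$, and then $\{m+1,\dots,n\}$ is separable. The $n$ examples are i.i.d., so all sets of $k$ indices are equally likely to be separable. Taking the expected number of separable sets gives
$$\delta e^k\ \ge\ \binom nk\,\pi\epsilon^k\ \ge\ \Big(\frac mk\Big)^k\pi\epsilon^k\ =\ \pi e^k .$$
Hence $\pi\le\delta$. ∎

We can now prove the main theorem. Its four conditions are those of [5], written with $w=-p'$. Taking $C\ge1$ loses nothing, since increasing $C$ preserves condition 4. The further assumption $p(U)\ge\text{poly}(r)$ made in [5] is not needed.

**Theorem 4** *Fix $C\ge1$ and $\gamma>1$. Suppose that for every edge $0<r<1/2$ there are $\beta\ge\sqrt3$ and $q$ with $l=q\sqrt{1-r^2}<1-\mathrm{poly}(r)$, and for every $m$ there are $U$ and $T_1\le\mathrm{poly}(m,1/r)$, such that*

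1. *$w(u+v)\le p(u+v)\le q\,w(u)\beta^{-v}$ for all $u>U$ and $|v|\le1$,*
2. *$\Phi_{T_1}\le p(U)$,*
3. *$w$ is strictly decreasing, and*
4. *$Cp(u)\ge\gamma^{-u}$ for all $u>U$.*

*Put*
$$\theta=\frac{\ln\big((1+l)/(2l)\big)}{\ln\gamma},\qquad T_2=3T_1+\frac{3q\,(2mp(0)+\ln C)}{1-l}.$$
*Then $T_2\le\mathrm{poly}(m,1/r)$, and for every $T\ge T_2$ all normalized margins are at least $\theta$. For $m\ge2d$, with probability at least $1-\delta$, all these master hypotheses satisfy*
$$\mathbf P_D[yF_T(x)\le0]=O\!\left(\frac1m\left(\frac{d\log^2(m/d)}{\theta^2}+\log\frac1\delta\right)\right). \tag{2}$$
*The un-normalized algorithm has the PAC boosting property.*

The error bound in [5] is the square root of the right side of (2). It follows from (2), because a probability is at most its own square root.

**Proof:** For $t\ge T_1$ we have $p(u_{i,t})<\Phi_t\le p(U)$, so every margin exceeds $U$. Condition 1 at $v=0$ reads $w(u)\le p(u)\le qw(u)$. The right inequality gives (b). The left one, together with the upper bound in condition 1, gives (a). By condition 4 and Theorem 2, for $T\ge T_2$,
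$$u_{i,T}\ln\gamma\ \ge\ -\ln(C\Phi_T)\ \ge\ \rho(T-T_1)-2mp(0)-\ln C\ \ge\ \tfrac23\rho T .$$
On the other hand, $r<1/2$ gives $2l\ge\sqrt3\,q$, so
$$\theta\ln\gamma=\ln\Big(1+\frac{1-l}{2l}\Big)\ \le\ \frac{1-l}{2l}\ \le\ \frac{\rho}{\sqrt3}\ \le\ \tfrac23\rho .$$
Thus $u_{i,T}\ge\theta T\ge\theta A_T$. This is the margin claim, and Theorem 3 gives (2).

Finally, $q<2/\sqrt3$ shows that $T_2\le\text{poly}(m,1/r)$. The inequality $\ln x\ge1-1/x$ gives $\theta\ln\gamma\ge(1-l)/2$, so $1/\theta\le\text{poly}(1/r)$. A sample of size polynomial in $d$, $1/r$, $1/\epsilon$ and $\log(1/\delta)$ therefore brings (2) below $\epsilon$, after polynomially many iterations. ∎

## 6 Two Boosting Potentials

We recover both applications given in [5]. As there, LogitBoost means descent on the logistic potential with the weak learner of Section 3.

**Corollary 2** *The potential $p(u)=e^{-u}$ boosts.*

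**Proof:** Here $w=p$. The choices of [5], namely $q=C=1$, $\beta=\gamma=e$, $U=-\ln m$ and $T_1=0$, satisfy Theorem 4 with $1-l>r^2/2$. ∎

For LogitBoost, the first phase in [5] is allotted on the order of $m^2r^{-6}\log(m/r)$ iterations. Theorem 2 applies from the start.

**Corollary 3** *The potential $p(u)=\ln(1+e^{-u})$ boosts. For edge $0<r<1/2$, all normalized margins are at least $r^2/4$ once $T\ge6m/r^2$.*

**Proof:** Here $w=1-e^{-p}$, so $p/(1+p)\le w\le p$. For all real $u$ and $v$,
$$p(u+v)-p(u)=\ln\big(1+w(u)(e^{-v}-1)\big)\le w(u)(e^{-v}-1).$$
So (a) and (b) hold everywhere with $q=1$ and $\beta=e$. Theorem 2 applies with $T_1=0$ and $\rho\ge r^2/2$. Also $e^{-u}=w(u)e^{p(u)}\le p(u)e^{p(u)}$, which says that $-u\le\psi(p(u))$. Hence, for $T\ge6m/r^2$,
$$u_{i,T}\ \ge\ -\psi(\Phi_T)\ \ge\ Tr^2/2-2m\ln2\ \ge\ Tr^2/4 .$$
Divide by $A_T\le T$ and apply Theorem 3 with $\theta=r^2/4$. ∎

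## 7 Conclusions

The boosting theorem of Duffy and Helmbold rests on two elementary facts: $\Phi+\ln\Phi$ decreases at a constant rate, and votes can separate only a few subsets of a sample with a fixed margin. The first fact also shows that LogitBoost needs no preliminary phase.

We have not sought the best rates. For AdaBoost itself, logarithmically many iterations in $m$ give a margin of order $r$ [6], and the tight error bound is in [10]. Our arguments also leave open the classification of all potentials and the treatment of potentials that change over time.

## Footnotes

¹ A weak learner supplies the edge $1-2\epsilon_0$, and hence any smaller one, with probability above $1/2$. The edge can be computed on the sample, so a failed call can be repeated. Allowing $\lceil\log_2(T/\delta)\rceil$ calls per iteration adds at most $\delta$ to the failure probability of a run of length $T$.

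² In [5] the unconstrained minimizer is computed and then reduced to 1 if necessary (see their footnote 3). For convex $p$ this is the same as minimizing over $[0,1]$, which is our only use of condition 3 in Theorem 4. Theorem 1 holds for any steps in $[0,1]$.
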